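\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm, left=3cm, right=2cm, bottom=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Lipschitz bounds for extremals of bounded action:\\ the sharp growth exponent depends on the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $L\geq 1$ be a superlinear $C^1$ Lagrangian, strongly convex in the velocity, with $|\nabla_{(t,x)}L|\leq\xi L^\gamma$. We find all $\gamma$ for which these conditions force every solution of the Euler--Lagrange equation with finite action to be Lipschitzian. The answer is $\gamma\leq(3+\sqrt{17})/4$ for scalar problems and $\gamma\leq 5/3$ for systems. In these ranges we give an explicit Lipschitz constant. For every larger $\gamma$ we construct a smooth Lagrangian and an extremal with finite action and unbounded velocity. These extremals are not claimed to be global minimizers. The sharp exponents are also found when quadratic convexity is replaced by convexity of any order $q>1$.
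\end{abstract}

\section{Introduction}

A priori bounds for the velocity of extremals go back to Bernstein \cite{B}. They underlie existence and regularity theorems for minimizers \cite{CV,CL}. Bounds in terms of the action are also used to find non-minimizing critical points; see \cite{AF}, where the Euler--Lagrange flow is assumed to be complete. Smoothness and strong convexity alone do not give such bounds \cite{BM}.

Oliveira and Smirnov \cite{OS} computed a Lipschitz constant for minimizers of strongly convex Lagrangians satisfying the Tonelli--Morrey type condition $|\nabla_{(t,x)}L|\leq\xi L+\delta$. In their proof, minimality serves only to bound the action and to obtain the maximum principle, which here amounts to the Euler--Lagrange and du Bois-Reymond equations. Their estimate is therefore an estimate for extremals of bounded action. We ask how far it extends under the weaker condition $|\nabla_{(t,x)}L|\leq\xi L^\gamma$.

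The later explicit bounds for minimizers in \cite{M,BeM} allow very irregular Lagrangians, but they keep a restriction on the time dependence that is linear in $L$. The closest earlier result known to us is due to Sarychev and Torres \cite{ST}. Their regularity theorem admits the growth $|\nabla_{(t,x)}L|\,|u|^{\beta-1}\leq C(L^\beta+1)$ with $\beta<2$, where $u$ is the velocity. Under quadratic coercivity this covers all $\gamma<3/2$.

We show that the exact range for extremals in $R^n$ is
$$
\gamma\leq\frac{3+\sqrt{17}}{4}=1.7807\ldots\quad\mbox{if } n=1,\qquad\qquad
\gamma\leq\frac53\quad\mbox{if } n\geq2.
$$
The bound for $\gamma\leq5/3$ follows from the classical Gronwall argument for the energy. The main work lies in the larger scalar range and in the two examples showing that neither exponent can be increased. The examples satisfy the strengthened Legendre condition and have positive second variation on every compact subinterval. Hence these local optimality conditions do not enlarge the range either.

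\section{Main results}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $B_n$ for the closed unit ball of $R^n$, and $z$ for the pair $(t,x)$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants. Fix $q>1$ and put
$$
\nu=1/q,\qquad \omega(u)=(1+|u|^2)^{q/2}.
$$
The critical exponents are
$$
\gamma_1=1+\frac{\sqrt{4q^2+1}-1}{2q},\qquad
\gamma_n=1+\frac{q}{q+1}\quad(n\geq2).
$$
Equivalently, $g=\gamma_n-1$ is the positive root of
\begin{equation}\label{root}
g(g+\nu)=1\quad\mbox{if } n=1,\qquad g(1+\nu)=1\quad\mbox{if } n\geq2.
\end{equation}
We have $3/2<\gamma_2<\gamma_1<2$. The value $q=2$ gives the exponents in the Introduction.

\subsection{Lipschitz bounds for extremals}

We consider Lagrangians $L:[0,1]\times R^n\times R^n\rightarrow R$ with the following properties.

\medskip

\noindent (C1) $L$ is of class $C^1$, and $L(t,x,u)\geq\theta(|u|)\geq1$, where $\theta(r)/r\rightarrow\infty$ as $r\rightarrow\infty$.

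\smallskip

\noindent (C2$_q$) For some $\mu\in(0,1]$, all the functions $L(t,x,\cdot)-\mu\omega$ are convex.

\smallskip

\noindent (C3$_\gamma$) For some $\xi>0$, the inequality $|\nabla_{(t,x)}L|\leq\xi L^\gamma$ holds everywhere.

\medskip

After a constant is added to $L$, the hypotheses of the Lipschitz estimate in \cite{OS} are the case $q=2$, $\gamma=1$. Since $L\geq1$, condition (C3$_\gamma$) weakens as $\gamma$ grows.

The momentum and the energy are
$$
p=\nabla_uL(z,u),\qquad H=\langle p,u\rangle-L(z,u).
$$
An \emph{extremal} on an interval $I\subset[0,1]$, not necessarily closed, is a function $x\in C^1(I,R^n)$ along which $p$ is of class $C^1$ and $\dot p=\nabla_xL$. Its \emph{action} is $\int_IL(t,x,\dot x)\,dt$.

Given $c\geq1$, set
$$
\Omega=[0,1]\times cB_n,\qquad
\Lambda(r)=\max_{z\in\Omega,\ |u|\leq r}L(z,u),\qquad
K=(\mu\min\{1,q-1\})^{-\nu}\geq1.
$$

\begin{lemma}\label{basic}
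Under {\rm (C1)} and {\rm (C2$_q$)}, for all $z\in\Omega$ and $u\in R^n$,
\begin{gather}
|p|\leq H+\Lambda(1),\label{b1}\\
H<\langle p,u\rangle\leq L(z,2u)\leq\Lambda(2|u|),\label{b2}\\
\sqrt{1+|u|^2}\leq K(H+2\Lambda(1))^\nu.\label{b3}
\end{gather}
\end{lemma}

\begin{proof}
Convexity gives
\begin{equation}\label{tangent}
L(z,v)\geq\langle p,v\rangle-H,\qquad v\in R^n.
\end{equation}
Taking $|v|\leq1$ we get (\ref{b1}), and taking $v=2u$ we get (\ref{b2}). The second derivative of $(1+r^2)^{q/2}$ is at least $q\min\{1,q-1\}(1+r^2)^{q/2-1}$. Therefore (C2$_q$) implies
$$
H+L(z,0)\geq\mu\big(\langle\nabla\omega(u),u\rangle-\omega(u)+1\big)\geq K^{-q}(\omega(u)-1).
$$
Since $K^{-q}\leq1\leq\Lambda(1)$, inequality (\ref{b3}) follows.
\end{proof}

For $n\geq2$ put
$$
\ell=K\big(3\Lambda(2c)\,e^{\xi Kc}\big)^\nu.
$$
For $n=1$ put
$$
N=\frac{25}{(2-\gamma_1)^2},\qquad \varrho=4K\Lambda(1),\qquad
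\varepsilon=\frac1{32KN\xi},\qquad k=\lceil c/\varepsilon\rceil,
$$
$$
E_0=\max\big\{\Lambda(2c),\ \Lambda(2\varrho),\ (2N\varrho)^{1/(2-\gamma_1)}\big\},\qquad
E_{j+1}=512\,(E_j+\Lambda(E_j))^2,
$$
and $\ell=K(3E_k)^\nu$.

\begin{theorem}\label{th1}
Assume {\rm (C1)}, {\rm (C2$_q$)} and {\rm (C3$_\gamma$)} with $\gamma\leq\gamma_n$. Let $x(\cdot)$ be an extremal on $I$ with action at most $c$, such that $|x|\leq c$ on $I$ and $|\dot x(t_*)|\leq c$ for some $t_*\in I$. Then
$$
|\dot x(t)|\leq\ell,\qquad t\in I.
$$
\end{theorem}

By (C1), there is $r_0\geq0$ with $|u|\leq r_0+L$. Thus every extremal of finite action satisfies the assumptions for some $c$. If $I=[0,1)$ and $x(0)=0$, one can take for $c$ the action plus $r_0$.

The theorem also extends the Lipschitz estimate for the problem studied in \cite{OS}.

\begin{corollary}\label{cor}
Let $L$ be as in Theorem \ref{th1}. Let $\hat x$ minimize the action among absolutely continuous functions on $[0,1]$ with $x(0)=0$ and $x(1)\in S\subset R^n$. Take $a\in S$ and $c=r_0+\int_0^1L(t,ta,a)\,dt$. Then $|\dot{\hat x}|\leq\ell$ on $[0,1]$.
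\end{corollary}

\subsection{Sharpness of the exponents}

\begin{theorem}\label{th2}
Let $n\geq1$, $q>1$ and $\gamma>\gamma_n$. There are a Lagrangian $L\in C^\infty([0,1]\times R^{2n})$ satisfying {\rm (C1)}, {\rm (C2$_q$)}, {\rm (C3$_\gamma$)}, and an extremal $\hat x$ on $[0,1)$, such that
$$
\hat x(0)=0,\qquad\int_0^1L(t,\hat x,\dot{\hat x})\,dt<\infty,\qquad\lim_{t\uparrow1}|\dot{\hat x}(t)|=\infty.
$$
Moreover, the Hessian of $L$ with respect to $(x,u)$ is positive definite along $\hat x$.
\end{theorem}

\section{Proofs of main results}

\subsection{Background notes}

By (C1) and (C2$_q$), the maximum in ${\cal H}(z,p)=\max_u(\langle p,u\rangle-L(z,u))$ is attained at a unique point $u$, which depends continuously on $(z,p)$. Hence $\cal H$ is of class $C^1$, with $\nabla_p{\cal H}=u$ and $\nabla_z{\cal H}=-\nabla_zL$. Along an extremal this gives the du Bois-Reymond equation $\dot H=-L_t$.

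For a given extremal we write $z(t)=(t,x(t))$, $u(t)=\dot x(t)$ and $\hat L(t)=L(z(t),u(t))$. Throughout the proofs, $g=\gamma-1$. Condition (C3$_\gamma$) yields
\begin{equation}\label{ode}
|\dot p|\leq\xi\hat L^g\hat L,\qquad|\dot H|\leq\xi\hat L^g\hat L.
\end{equation}

The next statement is a special case of the Clarke--Vinter version of Tonelli's regularity theorem \cite[Theorem 2.1]{CV}. It is needed only for Corollary \ref{cor}.

\begin{proposition}\label{CV}
Assume {\rm (C1)} and {\rm (C2$_q$)}, and let $\hat x$ minimize the action on $[0,1]$ with fixed end-points. Let $\tau\in[0,1]$. If the lower limit of $|\hat x(t)-\hat x(s)|/(t-s)$ as $s,t\rightarrow\tau$, $s\leq\tau\leq t$, $s\neq t$, is finite, then $\hat x$ is an extremal on a neighbourhood of $\tau$ in $[0,1]$.
\end{proposition}

\subsection{Proof of Theorem \ref{th1}}

We may assume that $\gamma=\gamma_n$.

Let $n\geq2$ and put $G=H+2\Lambda(1)$. Convexity and Lemma \ref{basic} give
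$$
\hat L\leq\Lambda(1)+|p||u|\leq G\sqrt{1+|u|^2}\leq KG^{1+\nu}.
$$
By (\ref{root}) and (\ref{ode}), $|\dot G|\leq\xi KG\hat L$. Since $G(t_*)\leq3\Lambda(2c)$, Gronwall's inequality and (\ref{b3}) prove the theorem in this case.

From now on $n=1$. Then
$$
\tfrac12<g<1,\qquad g+\nu=1/g,\qquad N\geq100,\qquad\xi\varepsilon\leq1/3200.
$$
We shall prove the following assertion. \emph{If $E\geq E_0$, $H(t_0)\leq E$, and the action between $t_0$ and $t_1$ is at most $\varepsilon$, then}
\begin{equation}\label{step}
H(t_1)\leq512\,(E+\Lambda(E))^2.
\end{equation}
Any point of $I$ is reached from $t_*$ in at most $k$ such steps, and $H(t_*)\leq E_0$. So (\ref{step}) gives $H\leq E_k$ on $I$, and the theorem follows from (\ref{b3}).

The hypotheses are invariant under the reflections $t\mapsto1-t$ and $x\mapsto-x$. We may therefore assume that $t_0<t_1$ and $H(t_1)>E$. After increasing $t_0$, we have
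$$
H(t_0)=E,\qquad H\geq E\quad\mbox{on } J=[t_0,t_1].
$$
By (\ref{b2}), $|u|>\varrho$ on $J$, and we may assume that $u>\varrho$.

Let $F=\hat L/u$ be the action per unit distance. For $z\in\Omega$ and $v\geq\varrho$, inequality (\ref{b3}) shows that $H(z,v)\geq2\Lambda(1)$. In particular $\partial_v(L/v)=H/v^2>0$ there. Hence on $J$ we have
\begin{equation}\label{mono}
\frac{L(z(t),v)}{v}\leq F(t)\leq p(t)\quad\mbox{for }\varrho\leq v\leq u(t),
\end{equation}
and
\begin{equation}\label{speed}
u\leq2KH^\nu.
\end{equation}
Since $|\dot z|\leq2u=2\hat L/F$, for every interval $J'\subset J$ and every $f>0$,
\begin{equation}\label{diam}
F\geq f\mbox{ on } J'\quad\Longrightarrow\quad{\rm diam}\,z(J')\leq2\varepsilon/f.
\end{equation}
Finally, (C3$_\gamma$) implies that $L^{-g}$ is $\xi$-Lipschitzian in $z$. As $1/g<2$, whenever $\xi|z-z'|M^g\leq1/4$ we have, for all $v$,
\begin{equation}\label{comp}
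L(z,v)\leq M\ \Rightarrow\ L(z',v)<2M,\qquad
L(z,v)\geq M\ \Rightarrow\ L(z',v)>M/2.
\end{equation}

The first lemma says that motion which is sufficiently expensive remains so, as long as the extremal does not slow down.

\begin{lemma}\label{freeze}
Let $s\in J$, $v\geq\varrho$ and $f>0$. Suppose that $u\geq v$ on $[s,t_1]$, $L(z(s),v)\geq fv$, and $(fv)^g\leq f$. Then $F\geq f/2$ on $[s,t_1]$.
\end{lemma}

\begin{proof}
Suppose that there is a first moment $t>s$ with $L(z(t),v)=fv/2$. By (\ref{mono}) and (\ref{diam}), $|z(t)-z(s)|\leq4\varepsilon/f$. Thus (\ref{comp}) applies with $M=fv$ and gives $L(z(t),v)>fv/2$, a contradiction. The assertion now follows from (\ref{mono}).
\end{proof}

The momentum can double only by passing through a very large velocity. At that moment convexity bounds the Lagrangian at all smaller velocities, and the bound persists at nearby points $z$.

\begin{lemma}\label{slope}
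Let $s\in J$, $p(s)\leq P$ and $\varrho\leq v\leq4P^{1/g-1}$. Suppose that
$$
\xi\,(2Pv)^g\,{\rm diam}\,z([s,t_1])\leq1/4.
$$
Then at each $t\in[s,t_1]$ either $p(t)\leq2P$ or $L(z(t),v)\leq4Pv$.
\end{lemma}

\begin{proof}
Let $p(t)>2P$. Integrate (\ref{ode}) from $s$ to the first later moment when $p=2P$. This shows that there is $s'\in[s,t]$ with $p(s')\leq2P$ and $\xi\varepsilon\hat L(s')^g\geq P$. Hence $\hat L(s')\geq8P^{1/g}$ and
$$
u(s')\geq\hat L(s')/p(s')\geq4P^{1/g-1}\geq v.
$$
By (\ref{mono}), $L(z(s'),v)\leq2Pv$. It remains to apply (\ref{comp}).
\end{proof}

This produces a barrier for the energy.

\begin{lemma}\label{barrier}
Let $s\in J$. Suppose that $p(s)\leq P$, $H(s)\leq P^{1/g}$, and $F\geq P/64$ on $[s,t_1]$. Then $H(t_1)\leq2P^{1/g}$.
\end{lemma}

\begin{proof}
Put $M=P^{1/g}$ and $v=M/P$. Then $v=M^{1-g}\geq E^{1-g}\geq\varrho$. By (\ref{diam}), the diameter of $z([s,t_1])$ is at most $128\varepsilon/P$, so Lemma \ref{slope} applies.

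Let $t\in[s,t_1]$ and $H(t)\leq2M$. Either $p(t)\leq2P$, or, by (\ref{tangent}),
$$
p(t)v\leq H(t)+L(z(t),v)\leq6M.
$$
In both cases $p(t)\leq6P$. Using (\ref{speed}) and $g+\nu=1/g$, we obtain
$$
\hat L(t)\leq p(t)u(t)\leq24KM^{g+\nu}=24KM^{1/g}.
$$
Thus $|\dot H|\leq24K\xi M\hat L$ as long as $H\leq2M$. Since $24K\xi\varepsilon<1$ and $H(s)\leq M$, the energy cannot reach $2M$.
\end{proof}

We must find a moment at which Lemma \ref{barrier} applies. The difficulty is that $F$ can be much smaller than $p$ where the graph of $L(z,\cdot)$ bends sharply. The next lemma deals with this. Its proof adapts the idea of Borel's growth lemma (see \cite[Ch. 2]{H}) to the smallest future velocity. Put
$$
w=\frac{E^{1-g}}{2N},\qquad\mbox{so that}\qquad\varrho\leq w\leq E/8.
$$

\begin{lemma}\label{borel}
Suppose that $\min_Ju<w$ and $u(t_1)>2w$. Then there is $s\in J$ such that
$$
w\leq u(s)\leq2w,\qquad u\geq u(s)\mbox{ on }[s,t_1],\qquad p(s)u(s)\leq F(s)^{1/g}.
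$$
\end{lemma}

\begin{proof}
The function $v(t)=\min_{[t,t_1]}u$ is continuous and nondecreasing. It is locally constant where $u>v$, so the measure $dv$ is carried by the set $\{u=v\}$. Choose $[a,b]\subset J$ with $v(a)=w$ and $v(b)=2w$. On this interval put
$$
m(t)=L(z(t),v(t)),\qquad Y(t)=\frac{m(t)^{1-g}}{2w}.
$$
The chain rule for continuous functions of bounded variation gives
$$
dm=p\,dv+\langle\nabla_zL(z,v),\dot z\rangle\,dt.
$$
By (\ref{mono}), the coefficient of $dt$ is bounded in absolute value by $2\xi m^{1+g}u\leq2\xi m^gv\hat L$. Consequently,
\begin{equation}\label{dY}
dY\geq(1-g)\,p\,m^{-g}\,\frac{dv}{2w}-2\xi\hat L\,dt.
\end{equation}

At a point of $[a,b]$ where $u=v$ we have $pu=H+m\geq E^{1-g}m^g$, and hence $pm^{-g}\geq N$. If the lemma is false, then at every such point we also have $pu>(m/u)^{1/g}$, so that
$$
pm^{-g}>m^{1/g-g}(2w)^{-1-1/g}=Y^{1+1/g}.
$$
Thus $pm^{-g}\geq\max\{N,Y^2\}$ almost everywhere with respect to $dv$. Dividing (\ref{dY}) by this maximum and integrating over $[a,b]$, we get
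$$
\frac{1-g}{2}-\frac{2\xi\varepsilon}{N}\leq\int_0^\infty\frac{dy}{\max\{N,y^2\}}=\frac{2}{\sqrt N}=\frac{2(1-g)}5.
$$
This is impossible, because $2\xi\varepsilon/N\leq(1-g)/25$.
\end{proof}

{\it End of the proof of Theorem \ref{th1}.}
If $u(t_1)\leq4w$, then $H(t_1)\leq\Lambda(E)$ by (\ref{b2}). So in proving (\ref{step}) we may assume that $u(t_1)>4w$ and $H(t_1)>2E$.

Integrate (\ref{ode}) from $t_0$ to the first moment when $H=2E$. We find $s_1\in J$ with $H(s_1)\leq2E$ and $\xi\varepsilon\hat L(s_1)^g\geq E$. Then $\hat L(s_1)\geq32KNE^{1/g}$, while $u(s_1)\leq4KE^\nu$ by (\ref{speed}). Together with (\ref{b1}) this gives
\begin{equation}\label{ps1}
\frac{4E}{w}=8NE^g\leq p(s_1)\leq3E.
\end{equation}

{\it Case 1: $u\geq w$ on $[s_1,t_1]$.} Put $P=p(s_1)$. By (\ref{tangent}) and (\ref{ps1}),
$$
L(z(s_1),w)\geq Pw-2E\geq Pw/2.
$$
Moreover, $w^g\leq E^{g(1-g)}\leq(P/2)^{1-g}$. Lemma \ref{freeze} with $v=w$ and $f=P/2$ shows that $F\geq P/4$ on $[s_1,t_1]$. Since $H(s_1)\leq2E\leq P^{1/g}$, Lemma \ref{barrier} yields $H(t_1)\leq2(3E)^2$.

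{\it Case 2: $u<w$ somewhere on $[s_1,t_1]$.} Take $s$ from Lemma \ref{borel} and put $U=u(s)$, $P=p(s)$, $f=F(s)$. Then
$$
fU\leq PU\leq f^{1/g}\leq P^{1/g}.
$$
By Lemma \ref{freeze} with $v=U$ and by (\ref{diam}), the diameter of $z([s,t_1])$ is at most $4\varepsilon/f$. Therefore any two points of this set satisfy $\xi|z-z'|M^g\leq1/4$ for all $M\leq8PU$.

Let $s_2\in[s,t_1]$ be the last moment when $u=2U$. By (\ref{b2}), $L(z(s),2U)\geq PU$. Hence $L(z(t),2U)\geq PU/2$ on $[s,t_1]$ by (\ref{comp}), and (\ref{mono}) gives
$$
F\geq P/4\quad\mbox{on }[s_2,t_1].
$$
By Lemma \ref{slope} with $v=4U$, either $p(s_2)\leq2P$, or
$$
2Up(s_2)\leq L(z(s_2),4U)\leq16PU.
$$
In both cases $p(s_2)\leq8P$ and $H(s_2)\leq16PU\leq(16P)^{1/g}$. Apply Lemma \ref{barrier} at $s_2$, with $16P$ in place of $P$. Since $P\leq PU\leq\Lambda(4w)\leq\Lambda(E)$, it gives $H(t_1)\leq512\,\Lambda(E)^2$.

This proves (\ref{step}) and the theorem. \qed

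\medskip

{\it Proof of Corollary \ref{cor}.} Comparison with $x(t)=ta$ shows that both the action of $\hat x$ and $\int_0^1|\dot{\hat x}|\,dt$ are at most $c$. So $|\hat x|\leq c$, and $|\dot{\hat x}(t_*)|\leq c$ at some point of differentiability. By Proposition \ref{CV}, $t_*$ lies in a maximal relatively open interval $I\subset[0,1]$ on which $\hat x$ is an extremal. By Theorem \ref{th1}, $\hat x$ is $\ell$-Lipschitzian on the closure of $I$. Proposition \ref{CV} then applies at the end-points of $I$, and so $I=[0,1]$. \qed

\subsection{Proof of Theorem \ref{th2}}

We first choose the curve and then fit a Lagrangian to it. This is a familiar way to produce singularities; see, for example, \cite{CKOPW}. The following version keeps control of (C3$_\gamma$).

\begin{lemma}\label{fit}
Let $L^0(x,u)$ be a smooth function such that $L^0\geq\omega+1$, $L^0-2\omega$ is convex in $u$, and $|\nabla_xL^0|\leq C(L^0)^\gamma$. Let $\hat x\in C^\infty([0,1),R^n)$ satisfy $|\dot{\hat x}(t)|\rightarrow\infty$ as $t\uparrow1$. Suppose that, along $\hat x$, the residual $f(t)=\frac{d}{dt}\nabla_uL^0-\nabla_xL^0$ satisfies
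\begin{equation}\label{res}
|f|+|\langle f,\dot{\hat x}\rangle|\leq C(L^0)^\gamma.
\end{equation}
Then $\hat x$ is an extremal of a smooth Lagrangian $L$ satisfying {\rm (C1)}, {\rm (C2$_q$)} and {\rm (C3$_\gamma$)}. Along $\hat x$ we have $L=L^0$, and the Hessian of $L$ in $(x,u)$ is positive definite.
\end{lemma}

\begin{proof}
The set $\Gamma=\{(t,\hat x(t),\dot{\hat x}(t))\mid 0\leq t<1\}$ is closed in $X=[0,1]\times R^{2n}$, because the velocity tends to infinity. Put
$$
\psi(t,x)=\langle f(t),x-\hat x(t)\rangle.
$$
On $\Gamma$ we have $\nabla_z\psi=(-\langle f,\dot{\hat x}\rangle,f)$. Hence
$$
{\cal O}=\{(t,x,u)\in X\mid t<1,\ |\nabla_z\psi|<2C(L^0)^\gamma\}
$$
is an open neighbourhood of $\Gamma$ in $X$. A partition of unity provides smooth functions $\chi_j\geq0$, $j\geq1$, whose supports are compact subsets of $\cal O$ and form a locally finite family in $X$, such that $\sum\chi_j\leq1$ with equality on $\Gamma$. Define
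$$
L=L^0+\sum_j\chi_j\,\delta_j\sin\frac{\psi}{\delta_j}
+\sum_j\chi_j\,\eta_j\tanh\frac{a_j|x-\hat x(t)|^2}{\eta_j}.
$$
For any positive $\delta_j,a_j,\eta_j$ this function is smooth on $X$. On $\Gamma$ we have $L=L^0$, $\nabla_uL=\nabla_uL^0$ and $\nabla_xL=\nabla_xL^0+f$. Thus $\hat x$ is an extremal.

First choose $\delta_j$ so small that everywhere
$$
\delta_j(\chi_j+|\nabla\chi_j|)\leq2^{-j-1},\qquad
\pm\delta_j\nabla_u^2\chi_j\leq2^{-j-1}\nabla^2\omega.
$$
On $\Gamma$, the second sum changes the Hessian in $(x,u)$ only by adding $2\sum\chi_ja_j$ times the identity to the $x$-block. The $u$-block is positive definite. Since $\Gamma\cap{\rm supp}\,\chi_j$ is compact, sufficiently large $a_j$ make the whole Hessian positive definite on $\Gamma$.

The $z$-gradient of $\eta_j\tanh(a_j|x-\hat x(t)|^2/\eta_j)$ is bounded by $2\sqrt{a_j\eta_j}\,(1+|\dot{\hat x}(t)|)$. Choose $\eta_j\leq\delta_j$ so that this is at most $1$ on ${\rm supp}\,\chi_j$. Then $L-\omega$ is convex in $u$, and
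$$
L\geq L^0-1\geq\max\{\omega,L^0/2\},\qquad|\nabla_zL|\leq3C(L^0)^\gamma+2.
$$
These inequalities give (C1) and (C3$_\gamma$).
\end{proof}

It remains to find $L^0$ and a curve $\hat x$ of finite action to which the lemma applies. By decreasing $\gamma$ we may assume that $\gamma_n<\gamma<2$. By continuity, it is enough to verify (\ref{res}) for $t$ close to $1$. The condition $\hat x(0)=0$ is arranged by a translation.

\medskip

{\it The case $n=1$.} Here $g(g+\nu)>1$. Put
$$
\kappa=q\gamma>1,\qquad\sigma=\frac1g-\frac1\kappa.
$$
Then $0<\sigma<1$; the upper bound is equivalent to $g(g+\nu)>1$. Let $b$ be a smooth, positive, nonincreasing function on $R$ with $b(v)=v^{-2\kappa}$ for $v\geq1$. Define
$$
A(x,u)=\int_0^u\big(x^2+b(v)\big)^{-\sigma/2}dv,\qquad L^0=A+2\omega+1.
$$
The function $A$ is smooth and convex in $u$, and $A\geq-|u|$. Hence $L^0\geq\omega+1$.

For $u\leq2$ we have $|A_x|\leq C|u|\leq CL^0$. For $u\geq2$ put $\rho=(x^2+b(u))^{-1/2}\leq u^\kappa$. Differentiation under the integral gives $|A_x|\leq\rho A$. Integration over $[u/2,u]$ gives
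\begin{equation}\label{Alow}
A\geq c_0u\rho^\sigma\geq c_0\rho^{\sigma+1/\kappa}=c_0\rho^{1/g}
\end{equation}
with a constant $c_0>0$. Therefore $|L^0_x|\leq C(L^0)^\gamma$ everywhere.

Take
$$
\hat x(t)=-r,\qquad r=(1-t)^{g/(g+\nu)}.
$$
Then $u=\dot{\hat x}\asymp r^{-\nu/g}$ and $\dot u\asymp u^2/r$. Put $v_*=r^{-1/\kappa}$, so that $b(v_*)=r^2$ and $v_*r^{-\sigma}=r^{-1/g}$. Since $\nu/g>1/\kappa$, we have $u\geq v_*$ for small $r$. It follows from (\ref{Alow}) and the definition of $A$ that $A\asymp ur^{-\sigma}$. Also $\omega(u)\asymp r^{-1/g}\leq ur^{-\sigma}$. Hence
\begin{equation}\label{L0}
L^0\asymp ur^{-\sigma},\qquad(L^0)^\gamma\asymp r^{-1-(1+\nu)/g}.
\end{equation}
The action is finite, because $u\,dt=-dr$ and $\sigma<1$.

The residual is
$$
f=(A_{uu}+2\omega'')\,\dot u+(uA_{xu}-A_x).
$$
We have $u^2\omega''(u)=O(r^{-1/g})$ and
$$
u^2A_{uu}\leq\kappa\,u^{1-2\kappa}r^{-\sigma-2}\leq\kappa\,v_*r^{-\sigma}=\kappa\,r^{-1/g}.
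$$
The function $A_{xu}(-r,v)=\sigma r(r^2+b(v))^{-1-\sigma/2}$ is nondecreasing in $v$. It differs from its limit $\sigma r^{-1-\sigma}$ by at most $2r^{-1-\sigma}\min\{1,b(v)/r^2\}$. Thus
$$
0\leq uA_{xu}-A_x\leq2r^{-1-\sigma}\int_0^\infty\min\{1,b(v)/r^2\}\,dv\leq4r^{-1-\sigma}v_*=4r^{-1-1/g}.
$$
Altogether, $f=O(r^{-1-1/g})$ and $fu=O(r^{-1-(1+\nu)/g})$. By (\ref{L0}), condition (\ref{res}) holds.

\medskip

{\it The case $n\geq2$.} Here $g(1+\nu)>1$. Choose $\alpha>1$ so close to $1$ that
$$
\beta=\max\{\alpha^2,\ 1+q(\alpha-1)\}<g(1+\nu).
$$
In particular, $\beta<\alpha+\nu$. Put $h(s)=(1+s^2)^{\alpha/2}$. On the convex domain $D=\{y\in R^2\mid y_2>h(y_1)\}$ consider
$$
B(y)=y_2^\alpha-\ln\big(y_2-h(y_1)\big).
$$
This function has a positive definite Hessian and tends to $+\infty$ at $\partial D$. It is superlinear, since $y_2>|y_1|$ on $D$. Hence $\nabla B$ is a diffeomorphism of $D$ onto $R^2$, and the Legendre transform $A$ of $B$ is smooth and convex on $R^2$. Set
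$$
L^0(u)=A(u_1,u_2)+2\omega(u)+C_0,
$$
with $C_0$ so large that $L^0\geq\omega+1$. This Lagrangian does not depend on $x$. We identify $R^2$ with the first coordinate plane of $R^n$.

For $s\geq1$ let
$$
y(s)=\big(s,\ h(s)+s^{-\nu}\big),\qquad
u(s)=\nabla B(y(s))=\big(s^\nu h'(s),\ \alpha y_2(s)^{\alpha-1}-s^\nu\big).
$$
As $s\rightarrow\infty$, we have
$$
|u|\asymp s^{\alpha+\nu-1},\qquad|u'|=O(|u|/s),\qquad\omega(u)=O(s^\beta).
$$
Furthermore, $B(y(s))=y_2(s)^\alpha+\nu\ln s=O(s^\beta)$, and so
$$
A(u(s))=\langle y(s),u(s)\rangle-B(y(s))=(\alpha-1+o(1))\,s^{\alpha+\nu}.
$$
Thus $L^0(u(s))\asymp s^{\alpha+\nu}$.

The momentum is $p(s)=y(s)+2\nabla\omega(u(s))$, and
$$
\langle p',u\rangle=\frac{d}{ds}B(y(s))+2\langle\nabla^2\omega(u)u',u\rangle.
$$
It follows that
\begin{equation}\label{pp}
|p'|+|\langle p',u\rangle|=O(s^{\beta-1}).
\end{equation}
Put $\lambda=\gamma(\alpha+\nu)-\beta$. The choice of $\alpha$ ensures that $\lambda>\alpha+\nu$. Define
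$$
s(t)=(1-t)^{-1/\lambda},\qquad\hat x(t)=\int_0^tu(s(\tau))\,d\tau.
$$
The velocity of this curve tends to infinity. Along it, $L^0\asymp(1-t)^{-(\alpha+\nu)/\lambda}$, so the action is finite. Finally, $f=p'(s)\dot s$ and $\dot s=s^{1+\lambda}/\lambda$. By (\ref{pp}),
$$
|f|+|\langle f,\dot{\hat x}\rangle|=O(s^{\beta+\lambda})=O\big((L^0)^\gamma\big).
$$
Lemma \ref{fit} completes the proof. \qed

\section{Conclusion}

Under (C1) and strong convexity, a Lipschitz bound for extremals of bounded action survives when the linear growth condition of \cite{OS} is relaxed to $|\nabla_{(t,x)}L|\leq\xi L^\gamma$. It does so exactly up to $\gamma=(3+\sqrt{17})/4$ on the line and up to $\gamma=5/3$ in higher dimensions, with the end-points included.

The difference has a geometric source. On the line, a large momentum makes motion so expensive that the extremal cannot travel far enough for the Lagrangian to change appreciably. In the plane, the momentum can grow along the boundary of a convex set while the velocity turns.

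The exponents are sharp for extremals, and hence for every argument that uses only the action bound and the first and second order conditions on compact subarcs. We make no claim that they are sharp for global minimizers.

\end{document}
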